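# How Much Effect Modification Does It Take to Cancel the Precision Gain From Covariate Adjustment With Binary Endpoints?

Claude

*Autonomous unpublished manuscript*

## Abstract

A baseline covariate can be strongly prognostic in both arms of a randomized trial and yet add no precision to a marginal treatment effect, because the two arm-specific risk functions may offset each other. We ask how much effect modification this requires for a binary endpoint, measuring effect modification by the range of the conditional log odds ratio. The means, variances, and covariance of the two risk functions fix the attainable gain for every marginal estimand and allocation. For any prescribed values of these moments, we determine the least possible range over all covariate distributions and outcome models. It is given in closed form or, in an explicitly identified case, by a one-dimensional minimization, and four covariate strata suffice to attain it. Sharp thresholds follow. If the covariates explain 20% of the outcome variance in each arm, conditional odds ratios must vary by a factor of 16 before the risk functions can be uncorrelated, and by a factor of about 47 before the gain can vanish. We also obtain the exact set of gains under a constant odds ratio, and guaranteed gains based on control-arm prognostic strength.

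## 1 Introduction

A trial that is analyzed with covariate adjustment can be smaller than one that is not. To realize this saving, investigators must commit to a value of the precision gain before they see any treatment-arm data. The gain depends on how prognostic the covariates are within each arm, and also on whether they raise and lower the risk of the same participants in both arms.

Hammerschmied, Stock, and Schnuerch (2026) made this dependence explicit for binary endpoints. They showed that arm-specific prognostic strength determines the gain for the risk difference and the risk ratio when the conditional effect on the respective scale is constant. They also gave counterexamples in two other settings. Under a constant odds ratio, equal strengths can produce slightly different gains. Under effect modification, substantial strengths can produce no gain at all. These examples leave open whether ordinary amounts of effect modification endanger the gain, or only extreme ones.

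Earlier work has mostly handled the relation between the arms by assumption. Neuhaus (1998), Li et al. (2023), and Li et al. (2024) quantify efficiency at or near the null, where the two risk functions coincide. Schuler (2021) expressed the efficient variance through the correlation of the risk functions and recommended zero as a conservative planning value. He gave a sufficient condition, on the additive scale, for this correlation to be nonnegative. Højbjerre-Frandsen et al. (2025) similarly assume that the potential outcomes are nonnegatively correlated. Wüthrich and Hothorn (2026) locate a point of zero gain within a Gaussian model. Hössjer and Sjölander (2021) give sharp bounds on the covariance of two bounded variables with known means and variances, with no restriction on effect modification. To our knowledge, the effect modification needed to produce a given covariance has not been determined.

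In this article we determine it. We first prove an inequality between the range of the conditional log odds ratio and the second moments of the risk functions. We then show that four strata can reproduce the moments of any covariate without enlarging this range, and use the reduction to find the least range exactly. From these results we derive thresholds for cancellation and lower bounds on the gain. We close with an application to trial planning.

## 2 Motivating Example

Let $A$ denote treatment and $X$ a baseline covariate. Hammerschmied et al. (2026, Section 2) consider

$$X\sim\operatorname{Bernoulli}(0.85),\qquad \operatorname{logit}\mathbb P(Y=1\mid A,X)=0.25-0.5A+3.3X-6.6AX .$$

The marginal risks are $0.911$ and $0.089$, and $X$ explains $26.3\%$ of the outcome variance in each arm. Under equal allocation, adjustment nevertheless gives no first-order gain for the risk difference.

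The two conditional odds ratios in this example differ by a factor of $e^{6.6}\approx735$. One might expect that a continuous or high-dimensional covariate could achieve the same cancellation with a much milder interaction. Corollary 1 below shows that it cannot. At these marginal risks and prognostic strengths, zero gain requires the conditional log odds ratio to have a range of at least $6.498$, a factor of about $664$. The minimum is attained, up to rounding, by

$$X\sim\operatorname{Bernoulli}(0.880),\qquad \operatorname{logit}\mathbb P(Y=1\mid A,X)=0.058-0.115A+3.249X-6.498AX .$$

Thus, the published interaction coefficient is within $2\%$ of the least that any covariate could have.

## 3 Effect Modification and the Covariance of the Risk Functions

### 3.1 Setting

Treatment is assigned independently of the covariates and potential outcomes, with $\pi=\mathbb P(A=1)\in(0,1)$. For $a\in\{0,1\}$, write

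$$p_a=\mathbb E(Y^a\mid X),\qquad q_a=1-p_a,\qquad \mu_a=\mathbb E(p_a),\qquad v_a=\mu_a(1-\mu_a).$$

A *mechanism* is a distribution of $p=(p_0,p_1)^{\mathsf T}$ on the unit square. Its *profile* is $(\mu_0,\mu_1,S_0,S_1,C)$, where

$$S_a=\frac{\operatorname{Var}(p_a)}{v_a},\qquad C=\frac{\operatorname{Cov}(p_0,p_1)}{\sqrt{v_0v_1}} .$$

Here $S_a$ is the relative marginal prognostic strength of Hammerschmied et al. (2026), the population version of the coefficient of Tjur (2009). We assume $0<\mu_a<1$ and $0<S_a<1$ throughout.

Consider a differentiable estimand $f(\mu_1,\mu_0)$ whose partial derivatives satisfy $f_1f_0<0$, such as the risk difference, risk ratio, or odds ratio. Its relative precision-gain potential $G$ is one minus the ratio of the efficient to the unadjusted asymptotic variance. With $r=|f_1/f_0|\sqrt{v_1/v_0}$, Proposition 1 of Hammerschmied et al. (2026) can be written as

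$$G=\Phi(C):=\frac{\pi^2S_0+(1-\pi)^2r^2S_1+2\pi(1-\pi)\,r\,C}{\pi+(1-\pi)r^2}. \tag{1}$$

The profile therefore determines the gain, which increases with $C$.

On the open square, let $\beta(p)=\operatorname{logit}p_1-\operatorname{logit}p_0$. The corners $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$ describe strata in which the event never or always occurs, and are compatible with every odds ratio. Below, "corner" refers to these two points only. The *interaction range* is

$$\Delta=\operatorname{ess\,sup}\beta-\operatorname{ess\,inf}\beta ,$$

with the corners disregarded. We set $\Delta=\infty$ if the rest of the boundary has positive probability. Thus, $e^\Delta$ is the ratio of the largest to the smallest conditional odds ratio. For a binary covariate, $\Delta$ is the absolute value of the logistic interaction coefficient.

### 3.2 The Interaction Inequality

Let $\delta=\operatorname{logit}\mu_1-\operatorname{logit}\mu_0$ be the marginal log odds ratio, and let $\kappa=\cosh(\delta/2)$. The moments $N_{ab}=\mathbb E(p_aq_b)$ are functions of the profile:

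$$N_{aa}=v_a(1-S_a),\qquad N_{10}=\sqrt{v_0v_1}\,(e^{\delta/2}-C),\qquad N_{01}=\sqrt{v_0v_1}\,(e^{-\delta/2}-C).$$

Our results are governed by their cross-product ratio,

$$R=\frac{N_{10}N_{01}}{N_{00}N_{11}}=\frac{1-2\kappa C+C^2}{(1-S_0)(1-S_1)}. \tag{2}$$

**Proposition 1 (Interaction Inequality).** *Every mechanism satisfies*

$$R\le\cosh^2(\Delta/4).$$

*If $(\operatorname{logit}p_0,\operatorname{logit}p_1)$ is jointly normal, then also $R\le\exp\{\operatorname{Var}(\beta)/4\}$.*

All proofs are given in the Appendix. The first bound combines the inequalities of Kantorovich (1948) and Cauchy–Schwarz. In the limiting case $S_0=0$ it reads $S_1\le\tanh^2(\Delta/4)$. For a binary covariate, this is the classical bound on the phi coefficient by the coefficient of colligation of Yule (1912). The second bound covers logistic models that are linear in Gaussian covariates, where any interaction has infinite range.

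## 4 The Least Interaction Compatible With a Profile

Call a profile *admissible* if $C^2\le S_0S_1$ and $C<e^{-|\delta|/2}$. The second condition says that $N_{10}$ and $N_{01}$ are positive, so every mechanism with $\Delta<\infty$ has an admissible profile. Let $\Delta^\star$ be the infimum of $\Delta$ over all mechanisms with a given admissible profile, with $\inf\emptyset=\infty$. Proposition 1 gives

$$\Delta^\star\ge\Delta_0:=4\operatorname{arcosh}\sqrt{\max(1,R)} .$$

We now find $\Delta^\star$ itself.

### 4.1 Four Strata Suffice

**Proposition 2 (Four-Stratum Reduction).** *Suppose that a mechanism has $\Delta<\infty$ and $\beta\in[\beta_-,\beta_+]$ almost surely off the corners. Then some mechanism with the same profile is supported on $\mathbf 0$, $\mathbf 1$, and at most two further points, at which $\beta\in[\beta_-,\beta_+]$.*

Carathéodory's theorem would give six strata in unknown positions. Proposition 2 leaves only two positions unknown, which makes an explicit solution possible.

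### 4.2 The Exact Value

Two kinds of mechanism are candidates for the minimum.

*The balanced mechanism.* For $R>1$, define

$$Z=\sqrt{N_{00}N_{11}},\qquad \ell=\tfrac12\log\frac{N_{11}}{N_{00}},\qquad s_\pm=\tfrac12\log\frac{N_{10}}{N_{01}}\pm\frac{\Delta_0}{4},$$

and, when $|\ell|<|s_\pm|$,

$$\omega_\pm=\frac{\sinh\{(s_\pm-\ell)/2\}}{\sinh\{(s_\pm+\ell)/2\}} .$$

Take two strata with $\operatorname{logit}p_0=\log\omega_\pm-s_\pm$ and $\operatorname{logit}p_1=\log\omega_\pm+s_\pm$, each with weight $Z/(2\sqrt{p_0q_0p_1q_1})$. Give $\mathbf 1$ and $\mathbf 0$ the weights

$$w_{\mathbf 1}=\mu_0-N_{01}-\tfrac Z2(\omega_++\omega_-),\qquad w_{\mathbf 0}=1-\mu_0-N_{10}-\tfrac Z2(\omega_+^{-1}+\omega_-^{-1}).$$

This defines a mechanism provided that

$$|\ell|<\min(|s_+|,|s_-|),\qquad w_{\mathbf 0}\ge0,\qquad w_{\mathbf 1}\ge0. \tag{3}$$

*Mechanisms with at most three strata.* Let $\mu=(\mu_0,\mu_1)^{\mathsf T}$ and let $\Sigma$ be the covariance matrix of $p$ prescribed by the profile. If $\Sigma$ is nonsingular, define for each corner $c\in\{\mathbf 0,\mathbf 1\}$

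$$k_c=(c-\mu)^{\mathsf T}\Sigma^{-1}(c-\mu),\qquad x_c=\mu-\frac{c-\mu}{k_c},$$

and choose $u_c$ with

$$u_cu_c^{\mathsf T}=\frac{1+k_c}{k_c}\left\{\Sigma-\frac{(c-\mu)(c-\mu)^{\mathsf T}}{k_c}\right\}.$$

The right side is positive semidefinite of rank one. If $\Sigma$ is singular, set $k_c=\infty$, $x_c=\mu$, and $u_cu_c^{\mathsf T}=\Sigma$. For $t>0$, put weight $1/(1+k_c)$ on $c$, and divide the remainder between $x_c+tu_c$ and $x_c-u_c/t$ in the ratio $1:t^2$.

**Proposition 3 (Least Interaction Range).** *Consider any admissible profile.*

1. *If $R\le1$, then $\Delta^\star=0$.*
2. *If $R>1$ and (3) holds, then $\Delta^\star=\Delta_0$, attained by the balanced mechanism.*
3. *If $R>1$ and (3) fails, then*
$$\Delta^\star=\min_{c,\,t}\ \bigl|\beta(x_c+tu_c)-\beta(x_c-u_c/t)\bigr| ,$$
*where $c\in\{\mathbf 0,\mathbf 1\}$ and $t>0$ are such that both points lie in the open square. If there is no such pair, then $\Delta^\star=\infty$.*

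*Whenever $\Delta^\star$ is finite, it is attained.*

In case 3, the difference of log odds ratios is the logarithm of a ratio of two polynomials in $t$ of degree at most four. Its stationary points therefore solve an equation of degree at most six. The proof of case 1 turns a logistic mixture into a classical moment problem, an idea familiar from the Rasch model (Cressie and Holland, 1983; Lindsay et al., 1991).

### 4.3 When Is the Closed Form Exact?

The bound $\Delta_0$ depends on the marginal risks only through $\delta$. The next result shows that, as a function of $(\delta,S_0,S_1,C)$, it cannot be improved anywhere in the region where the arms offset each other.

**Proposition 4 (Sharpness).** *Fix admissible $(\delta,S_0,S_1,C)$.*

1. *If $S_0=S_1$ or $\delta=0$, then $\Delta^\star=\Delta_0$ at the marginal risks with $\mu_0+\mu_1=1$ and log odds ratio $\delta$.*
2. *If $C\le0$, then $\Delta^\star=\Delta_0$ at some pair of marginal risks with log odds ratio $\delta$.*

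## 5 From Interaction Range to Precision Gain

### 5.1 When Can the Gain Vanish?

**Corollary 1 (Cancellation Thresholds).**

1. *If $C\le0$, then*
$$\cosh^2(\Delta/4)\ge\frac1{(1-S_0)(1-S_1)} .$$
2. *If $G=0$ for some estimand and allocation, then*
$$\sinh^2(\Delta/4)\ge\frac{S_0+S_1+2\kappa\sqrt{S_0S_1}}{(1-S_0)(1-S_1)} .$$

*For every $(\delta,S_0,S_1)$, each bound is attained at some pair of marginal risks. The second is attained by a logistic model with one binary covariate, for which every estimand has $G=0$ at a suitable allocation.*

Because $\kappa\ge1$, zero gain always requires

$$\Delta\ge4\bigl(\operatorname{artanh}\sqrt{S_0}+\operatorname{artanh}\sqrt{S_1}\bigr),$$

and a nonzero marginal effect raises the threshold further. Table 1 gives numerical values. Its first row shows how much effect modification is needed to invalidate the planning value of Schuler (2021).

**Table 1.** Least ratio $e^\Delta$ of conditional odds ratios over all marginal risks, for $S_0=S_1=S$

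| | $S=5\%$ | $10\%$ | $20\%$ | $30\%$ |
|---|---:|---:|---:|---:|
| Uncorrelated risk functions | 3.6 | 6.5 | 16.0 | 36.0 |
| Zero precision gain | 6.2 | 13.7 | 47.0 | 137.1 |

### 5.2 How Much Gain Is Guaranteed?

For given marginal risks and strengths, the gains compatible with $\Delta\le\bar\Delta<\infty$ are exactly the values $\Phi(C)$ at admissible $C$ with $\Delta^\star\le\bar\Delta$. Proposition 3 identifies this set. The following bounds are simpler to use, and the second needs no value of $S_1$.

**Corollary 2 (Guaranteed Gain).** *Suppose that $\Delta\le\bar\Delta$, and let $K=\cosh(\bar\Delta/4)$.*

1. *We have $G\ge\Phi(\underline C)$, where*
$$\underline C=\max\Bigl\{-\sqrt{S_0S_1},\ \kappa-\sqrt{\kappa^2-1+K^2(1-S_0)(1-S_1)}\Bigr\}.$$
*This bound is attained when $S_0=S_1$ and $\mu_0+\mu_1=1$.*
2. *Let $C_*$ be the smaller root of $S_0(1-2\kappa C+C^2)=K^2(1-S_0)(S_0-C^2)$. Then*
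$$G\ge\frac{\max\{0,\ \pi S_0+(1-\pi)rC_*\}^2}{S_0\{\pi+(1-\pi)r^2\}} .$$

### 5.3 The Constant Odds Ratio

Without effect modification, the closed forms are exact at every pair of marginal risks.

**Corollary 3 (Gain Under a Constant Odds Ratio).** *Fix the marginal risks, estimand, and allocation, and consider mechanisms with $\Delta=0$.*

1. *Given $S_0$ and $S_1$, the attainable gains are exactly the values $\Phi(C)$ with*
$$\kappa-\sqrt{\kappa^2-1+(1-S_0)(1-S_1)}\le C\le\sqrt{S_0S_1},\qquad C<e^{-|\delta|/2}.$$
2. *Given $S_0$ only, the least attainable gain is*
$$S_0\,\frac{\{\pi+(1-\pi)\,r\,e^{-|\delta|/2}\}^2}{\pi+(1-\pi)r^2}.$$

For the marginal odds ratio, Hammerschmied et al. (2026, Appendix B.2) compare two mechanisms with $S_0=1/12$, $S_1=2/21$, and gains of $8.93\%$ and $8.91\%$ under equal allocation. The two have different marginal risks. Corollary 3 shows that the gain remains undetermined when the marginal risks are also fixed. At those of the first mechanism, $(\mu_0,\mu_1)=(0.6,0.3)$, it takes exactly the values between $8.13\%$ and $8.93\%$, up to rounding.

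## 6 Illustrative Application

Consider a trial with equal allocation that targets the risk difference at $\mu_0=0.6$ and $\mu_1=0.4$. Suppose that historical data give $S_0=20\%$. The approximation at the null suggests a gain of $20\%$. Assuming $S_1=S_0$ and uncorrelated risk functions gives $10\%$. Table 2 shows what a bound on effect modification guarantees.

**Table 2.** Guaranteed relative precision gain

| Bound on $e^\Delta$ | 1 | 2 | 4 | 16 | 50 |
|---|---:|---:|---:|---:|---:|
| $S_1=20\%$ | 19.1% | 18.5% | 16.9% | 10.0% | 0 |
| $S_1$ unknown | 13.9% | 12.0% | 8.0% | 1.5% | 0 |

*Note.* Entries are rounded values from Corollary 2. The first row and the first column are exact minima.

When both strengths are known, a fourfold variation in the odds ratio leaves most of the gain intact. Uncertainty about $S_1$ is more costly, even under a constant odds ratio. The value $13.9\%$ is attained when $11.8\%$ of participants cannot have the event and the others have risks of $0.680$ under control and $0.453$ under treatment.

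At other marginal risks, the exact solution can be considerably stronger than the closed form. Let $\mu_0=0.40$, $\mu_1=0.25$, and $S_0=20\%$. Zero gain for the risk difference under equal allocation forces $S_1=25.6\%$, and Corollary 1 gives $\Delta\ge4.20$. Evaluating case 3 of Proposition 3 numerically gives $\Delta^\star\approx4.85$. The required ratio of odds ratios thus rises from about 67 to about 127.

## 7 Discussion

Prognostic information in the two arms can cancel, but for binary endpoints the effect modification needed for this grows quickly with prognostic strength. Our main result gives the exact amount for every profile. For trial planning, it allows an assumption about the correlation of two unknown functions to be replaced by a bound on the ratio of subgroup odds ratios. For simulation studies, it supplies a mechanism with prescribed marginal risks, both prognostic strengths, and gain that has as little interaction as possible.

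The results have several limitations. First, the gain is a first-order asymptotic quantity for an efficient estimator, and we treat the prognostic strengths as known. Second, the range is sensitive to small subgroups with extreme odds ratios. Our bound in terms of $\operatorname{Var}(\beta)$ covers only Gaussian linear predictors, and we do not claim that it is sharp. Third, some minimizers contain strata with risks of exactly zero or one. They are then limits of logistic models with the same interaction range, although the minimizers for zero gain are ordinary logistic models. Finally, the proofs use the fact that curves of constant odds ratio are conics, and they do not carry over directly to the probit or hazard scale.

# Appendix

## A Effect Modification and the Covariance of the Risk Functions

### A.1 Preliminaries

We use four standard facts.

- **(F1)** Consider a finite-dimensional space of continuous functions on a compact set that contains the constants. A linear functional on this space is integration against a nonnegative measure if and only if it is nonnegative on nonnegative functions. The measure can be taken finitely supported. Such functionals form a closed convex cone (the theorems of Riesz and Carathéodory; see Karlin and Studden, 1966).
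- **(F2)** A polynomial of degree at most four that is nonnegative on $[0,1]$ equals $h_2(x)^2+x(1-x)h_1(x)^2$, with $\deg h_j\le j$ (Markov–Lukács; Szegő, 1975, Theorem 1.21.1).
- **(F3)** If a planar set has at most two connected components, every point of its convex hull is a convex combination of two of its points (Fenchel–Bunt; Eggleston, 1958, Theorem 18).
- **(F4)** Integrating a jointly log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973).

*Moments.* Let $\mathcal Q$ be the six-dimensional space of polynomials in $(p_0,p_1)$ of degree at most two. A profile prescribes the expectation of every element of $\mathcal Q$, and hence a linear functional $\Lambda$ with $\Lambda(1)=1$. If the profile is admissible, then $\Lambda(g^2)\ge0$ for every affine $g$. A basis of $\mathcal Q$ is

$$b=(p_0q_0,\ p_1q_1,\ p_1q_0,\ p_0q_1,\ p_0p_1,\ q_0q_1).$$

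At $\mathbf 1$ and $\mathbf 0$, the vector $b$ is the fifth and sixth unit vector, respectively.

*Coordinates.* On the open square, put

$$z=\sqrt{p_0q_0p_1q_1},\qquad s=\frac\beta2,\qquad \lambda=\frac12\log\frac{p_1q_1}{p_0q_0},\qquad \omega=\sqrt{\frac{p_0p_1}{q_0q_1}} .$$

The two odds are $\omega e^{-s}$ and $\omega e^{s}$, and

$$b=z\,(e^{-\lambda},\ e^{\lambda},\ e^{s},\ e^{-s},\ \omega,\ \omega^{-1}),\qquad e^\lambda=\frac{e^s+\omega}{1+\omega e^s}. \tag{A1}$$

For $s\ne0$, a point with given $(s,\lambda)$ therefore exists if and only if $|\lambda|<|s|$. It has $\omega=\sinh\{(s-\lambda)/2\}/\sinh\{(s+\lambda)/2\}$. For $s=0$, we have $\lambda=0$ and $\omega$ is arbitrary.

*Curves of constant odds ratio.* For positive $\theta\ne1$, let $H_\theta=p_1q_0-\theta p_0q_1$ and $\varphi(x)=1-x+\theta x$. The zero set of $H_\theta$ in the square is the arc

$$\Gamma_\theta=\{(x,\theta x/\varphi(x)):0\le x\le1\},$$

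which joins $\mathbf 0$ to $\mathbf 1$. For $Q\in\mathcal Q$, define

$$(TQ)(x)=\varphi(x)^2\,Q\bigl(x,\theta x/\varphi(x)\bigr).$$

The polynomials $\varphi$, $x\varphi$, and $\theta x$ form a basis of the polynomials of degree at most two. Hence $T$ maps $\mathcal Q$ onto the polynomials of degree at most four, its kernel is spanned by $H_\theta$, and every $h_2^2$ in (F2) equals $T(g^2)$ for an affine $g$.

### A.2 Proof of Proposition 1 (Interaction Inequality)

Assume $\Delta<\infty$, and let $\bar\beta$ be the midpoint of the range of $\beta$. Set $z=0$ at the corners. By (A1), the inequality of arithmetic and geometric means, and Cauchy–Schwarz,

$$\begin{aligned}
2\sqrt{N_{10}N_{01}}&\le e^{-\bar\beta/2}N_{10}+e^{\bar\beta/2}N_{01}=2\,\mathbb E\bigl[z\cosh\{(\beta-\bar\beta)/2\}\bigr]\\
&\le2\cosh(\Delta/4)\,\mathbb E(z)\le2\cosh(\Delta/4)\sqrt{N_{00}N_{11}} .
\end{aligned}$$

In the Gaussian case, write both logits as affine functions of a standard normal vector $W$, so that $\beta=\mathbb E(\beta)+u^{\mathsf T}W$ with $|u|^2=\operatorname{Var}(\beta)$. The function

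$$z=\{4\cosh(\tfrac12\operatorname{logit}p_0)\cosh(\tfrac12\operatorname{logit}p_1)\}^{-1}$$

is log-concave in $W$. By (F4), so is $M(y)=\mathbb E\{z(W+y)\}$. Completing the square in the normal density gives

$$N_{10}N_{01}=e^{|u|^2/4}M(u/2)M(-u/2)\le e^{|u|^2/4}M(0)^2\le e^{|u|^2/4}N_{00}N_{11}. \qquad\square$$

## B The Least Interaction Compatible With a Profile

### B.1 Proof of Proposition 2 (Four-Stratum Reduction)

The proof moves as much mass as possible to the corners and shows that what remains lies on a line.

Let $\theta_\pm=e^{\beta_\pm}$, $H_-=H_{\theta_-}$, and $H_+=-H_{\theta_+}$. The mechanism is supported on the compact set

$$L=\{p\in[0,1]^2:H_-\ge0,\ H_+\ge0\},$$

which meets the boundary of the square only at the two corners. We may assume $\theta_-<\theta_+$ and $\theta_\pm\ne1$. The general case follows by applying the result to slightly larger intervals and taking a subsequence along which the four points and their weights converge.

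*Step 1: Maximal corner mass.* Let $\mathcal K$ be the cone of functionals on $\mathcal Q$ represented by nonnegative measures on $L$, and let $\operatorname{ev}_c$ denote evaluation at $c$. Choose $a_0,a_1\ge0$ with maximal sum such that

$$\Lambda'=\Lambda-a_0\operatorname{ev}_{\mathbf 0}-a_1\operatorname{ev}_{\mathbf 1}\in\mathcal K .$$

The maximum exists because $\mathcal K$ is closed and $a_0+a_1\le1$. By maximality, no measure on $L$ representing $\Lambda'$ has mass at a corner, and $\Lambda'$ is not interior to $\mathcal K$. Let $\nu$ be a finitely supported representing measure. A supporting hyperplane at $\Lambda'$ gives a nonzero $Q\in\mathcal Q$ that is nonnegative on $L$ and vanishes at every atom of $\nu$.

*Step 2: The atoms of $\nu$ are collinear.* Suppose that three atoms are not collinear. If one is interior to $L$, then $Q$ has a local minimum of zero there. It is then a nonzero positive semidefinite quadratic form centered at that atom, so its zeros are collinear, a contradiction. Hence all three atoms lie on the two boundary arcs.

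Two of them, $P$ and $P'$, lie on the same arc $\Gamma$. Let $H\in\{H_-,H_+\}$ and $T$ belong to this arc, and let $g$ be a nonzero affine function vanishing at $P$ and $P'$. The polynomials $TQ$ and $T(g^2)\neq0$ have degree at most four, are nonnegative on $[0,1]$, and share two interior zeros, which must be double. They are therefore proportional, and

$$Q=\alpha g^2+\alpha'H,\qquad\alpha\ge0 .$$

Moving vertically from $P$ into $L$ increases $H$ at first order and $g^2$ only at second order. Thus $\alpha'\ge0$. At the third atom, $Q=0$, $g\ne0$, and $H\ge0$. This forces $\alpha=0$, then $\alpha'>0$, and then $H=0$ at that atom. All three atoms therefore lie on $\Gamma$.

A nonzero polynomial of degree at most four cannot have three double zeros. So the functional that the three atoms induce through $T$ is strictly positive on every nonzero such polynomial that is nonnegative on $[0,1]$. By compactness of the unit sphere, it remains nonnegative after subtracting a small positive multiple of evaluation at $x=0$. By (F1), the three atoms can be replaced by a measure on $\Gamma$ with the same moments and positive mass at $\mathbf 0$. This contradicts Step 1.

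*Step 3: Two atoms suffice.* Parametrize a line containing the atoms as $x+tu$. Let $J$ be the set of $t$ for which this point lies in $L$ and in the open square.

If $u_0u_1\le0$, then $\beta$ is monotone along the line, and $J$ is an interval. If $u_0u_1>0$, the coefficients of $t^2$ in $H_-$ and $H_+$ sum to $(\theta_--\theta_+)u_0u_1<0$. One of the two quadratics is then concave and is nonnegative on an interval. The other is nonnegative on a union of at most two intervals. In both cases, $J$ has at most two components.

Applying (F3) to $\{(t,t^2):t\in J\}$ replaces $\nu$ by a measure with at most two atoms and the same moments of order up to two. $\square$

### B.2 Proof of Proposition 3 (Least Interaction Range)

*Case 1.* Suppose first that $\delta=0$. Then $R\le1$ and admissibility give

$$(1-C)^2\le(1-S_0)(1-S_1)\le(1-\sqrt{S_0S_1})^2\le(1-C)^2 ,$$

so $S_0=S_1=C$. Take $p_0=p_1$, equal to a Bernoulli$(\mu_0)$ variable with probability $S_0$ and to $\mu_0$ otherwise.

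If $\delta\ne0$, put $\theta=N_{10}/N_{01}\ne1$. Then $\Lambda(H_\theta)=0$, so $\Lambda(Q)$ depends on $Q$ only through $TQ$. Let $Q\ge0$ on $\Gamma_\theta$. Apply (F2) to $TQ$, and write $h_2^2=T(g^2)$ and $h_1=\alpha\varphi+\alpha'$. Since

$$x(1-x)h_1^2=T\bigl(\alpha^2p_0q_0+2\alpha\alpha'p_0q_1+\alpha'^2p_1q_1/\theta\bigr),$$

we obtain

$$\Lambda(Q)=\Lambda(g^2)+\alpha^2N_{00}+2\alpha\alpha'N_{01}+\alpha'^2N_{11}/\theta .$$

This is nonnegative, because $R\le1$ is equivalent to $N_{01}^2\le N_{00}N_{11}/\theta$. By (F1), a probability measure on $\Gamma_\theta$ represents $\Lambda$. It has $\Delta=0$.

*Case 2.* The two strata of the balanced mechanism have $(s,\lambda)=(s_\pm,\ell)$. By (A1) and $\cosh(\Delta_0/4)=\sqrt R$, their total contributions to the first four entries of $b$ are

$$Ze^{-\ell}=N_{00},\quad Ze^{\ell}=N_{11},\quad \tfrac Z2(e^{s_+}+e^{s_-})=N_{10},\quad \tfrac Z2(e^{-s_+}+e^{-s_-})=N_{01}.$$

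The corner weights supply the remainders of $\Lambda(p_0p_1)=\mu_0-N_{01}$ and $\Lambda(q_0q_1)=1-\mu_0-N_{10}$. The measure therefore represents $\Lambda$, whatever the signs of $w_{\mathbf 0}$ and $w_{\mathbf 1}$. Under (3) it is a probability measure with $\Delta=2(s_+-s_-)=\Delta_0$. This is minimal by Proposition 1.

*Case 3.* We first describe all mechanisms with the given profile that are supported on two interior points and at most one corner.

Suppose that $\Sigma$ is singular. The mechanism then lies on a line. If this line contained a corner, either $p_0,p_1$ or $q_0,q_1$ would be proportional, giving $R=1$. So neither corner has mass.

Suppose that $\Sigma$ is nonsingular. Then a corner $c$ has some mass $a\in(0,1)$. The conditional mean $x$ and covariance $\Sigma'$ of the other two points satisfy

$$x=\mu-\frac a{1-a}(c-\mu),\qquad (1-a)\Sigma'=\Sigma-\frac a{1-a}(c-\mu)(c-\mu)^{\mathsf T}.$$

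Singularity of $\Sigma'$ forces $a/(1-a)=1/k_c$, so $x=x_c$ and $\Sigma'=u_cu_c^{\mathsf T}$.

The two-point distributions with mean $x_c$ and covariance $u_cu_c^{\mathsf T}$ are those on $x_c+tu_c$ and $x_c-u_c/t$ with weights in the ratio $1:t^2$. The mechanisms in question are thus exactly those of Section 4.2. It remains to show that one of them is optimal when $\Delta^\star<\infty$.

By Proposition 2, there is a minimizing sequence of four-stratum mechanisms. Their ranges of $\beta$ all contain $\log(N_{10}/N_{01})$ and are therefore uniformly bounded. A subsequential limit attains $\Delta^\star$. The matrix $N=(N_{ab})$ is nonsingular because $R\neq1$. Hence the minimizer has exactly two interior points $p,p'$, with weights $w,w'>0$, and

$$N=w\,pq^{\mathsf T}+w'p'q'^{\mathsf T}.$$

Nonsingularity also shows that

$$D_p=p_0p_1'-p_1p_0'\ne0,\qquad D_q=q_1q_0'-q_0q_1'\ne0 .$$

If a corner has no mass, we are done. Assume that both have positive mass.

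If one interior point is on the diagonal, say $p=(x,x)$, increase $x$ while holding $wx(1-x)$ fixed. This leaves $N$ and $\Delta$ unchanged. The contribution of the point to $\mathbb E(p_0p_1)$ increases without bound, and its contribution to $\mathbb E(q_0q_1)$ decreases. Compensating with the corner weights, we reach a minimizer with no mass at $\mathbf 1$, as required.

Finally, suppose that neither point is on the diagonal. We show that (3) holds, contrary to assumption. For small $\varepsilon$,

$$N=w\,(p+\varepsilon w'p')\,q^{\mathsf T}+w'p'\,(q'-\varepsilon wq)^{\mathsf T}.$$

Each term again describes a weighted stratum. Indeed, off the diagonal $p$ and $q$ are linearly independent. So any vectors $y,\tilde y$ near $p,q$ can be rescaled, by factors near one, to sum to $(1,1)^{\mathsf T}$. The resulting stratum has log odds ratio $\log\{y_1\tilde y_0/(y_0\tilde y_1)\}$. The positive corner weights absorb the small changes in the last two entries of $b$. We thus obtain mechanisms with the same profile for $\varepsilon$ of either sign.

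Since $\Delta^\star\geq\Delta_0>0$, minimality requires the two log odds ratios to have equal derivatives at $\varepsilon=0$. This condition, and the one obtained by exchanging the two points, are

$$\frac{w'D_p}{p_0p_1}=\frac{wD_q}{q_0'q_1'},\qquad \frac{wD_p}{p_0'p_1'}=\frac{w'D_q}{q_0q_1}.$$

Their quotient gives $wz=w'z'$. They show that $D_p$ and $D_q$ have the same sign, so their product gives

$$\frac{D_p}{\sqrt{p_0p_1p_0'p_1'}}=\frac{D_q}{\sqrt{q_0q_1q_0'q_1'}} .$$

The two sides are the values of the increasing function $y\mapsto y^{1/2}-y^{-1/2}$ at $p_0p_1'/(p_1p_0')$ and at $q_1q_0'/(q_0q_1')$. These arguments are therefore equal, which means that $\lambda=\lambda'$.

Now (A1) yields

$$2wz=Z,\qquad \lambda=\ell,\qquad e^{s+s'}=N_{10}/N_{01},\qquad \cosh^2\{(s-s')/2\}=R .$$

Hence $\{s,s'\}=\{s_+,s_-\}$. Both values are nonzero, so $|\ell|<|s_\pm|$ and the minimizer is the balanced mechanism. Its corner weights are positive, so (3) holds. This contradiction completes the proof. $\square$

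### B.3 Proof of Proposition 4 (Sharpness)

By Proposition 3, we may assume $R>1$. Suppose that points $P_\pm$ with $(s,\lambda)=(s_\pm,\ell)$ exist. We allow $s_+=\ell=0$ or $s_-=\ell=0$, in which case the corresponding $\omega_\pm>0$ may be chosen freely. The calculation in Case 2 above gives a signed measure representing $\Lambda$. We need only arrange that $w_{\mathbf 0},w_{\mathbf 1}\ge0$.

*It suffices that $w_{\mathbf 0}=w_{\mathbf 1}$.* Let $g$ be a nonzero affine function vanishing at $P_+$ and $P_-$. At least one of these points is off the diagonal, so $g$ does not vanish at both corners. If the corner weights are equal, their nonnegativity follows from

$$0\le\Lambda(g^2)=w_{\mathbf 0}\{g(\mathbf 0)^2+g(\mathbf 1)^2\}.$$

Parametrize the marginal risks by $\operatorname{logit}\mu_0=m-\delta/2$ and $\operatorname{logit}\mu_1=m+\delta/2$. Put $B=\sqrt{(1-S_0)(1-S_1)}$ and $\ell_0=\frac12\log\{(1-S_1)/(1-S_0)\}$. The numbers $s_\pm$ do not depend on $m$, whereas

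$$\ell(m)=\ell_0+\log\frac{\cosh(m/2-\delta/4)}{\cosh(m/2+\delta/4)} .$$

We seek a zero of

$$F(m)=\frac{w_{\mathbf 1}-w_{\mathbf 0}}{\sqrt{v_0v_1}}=2\sinh m-\frac B2\sum_\pm(\omega_\pm-\omega_\pm^{-1}). \tag{A2}$$

When $|\ell|<\min|s_\pm|$, this equals

$$F(m)=2\sinh m+B\sinh\ell\,\sum_\pm\frac{\sinh s_\pm}{\cosh s_\pm-\cosh\ell}. \tag{A3}$$

*Assertion 1.* Take $m=0$, so that $\ell=\ell_0$. If $S_0=S_1$, then $\ell=0$. We may take $\omega_\pm=1$, and (A2) vanishes.

If $\delta=0$, then $s_-=-s_+$. Moreover, $C<(S_0+S_1)/2$, since equality would force $S_0=S_1=C$ and $R=1$. Thus

$$\cosh\ell_0=\frac{2-S_0-S_1}{2B}<\frac{1-C}{B}=\cosh s_+ .$$

The points $P_\pm$ exist, and (A3) vanishes.

*Assertion 2.* By Assertion 1 and symmetry between the arms, assume $\delta>0$. Then $s_+>|s_-|$, and $\ell(m)$ decreases continuously from $\ell_0+\delta/2$ to $\ell_0-\delta/2$. Because $C\le0$,

$$e^{-\delta/2}\le e^{-\delta/2}-C=\tfrac B2(e^{-s_+}+e^{-s_-})<Be^{-s_-}.$$

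Also $Be^{|\ell_0|}=\max_a(1-S_a)<1$. Together, these inequalities give

$$|\ell_0|+s_-<\delta/2. \tag{A4}$$

If $s_-=0$, then (A4) provides an $m$ with $\ell(m)=0$. There $\omega_+=1$, and we choose $\omega_-$ to make (A2) vanish.

Otherwise, let $I=\{m:|\ell(m)|<|s_-|\}$. By (A4), this is a nonempty open interval. On $I$, the function $F$ is continuous and the $s_+$ term of (A3) is bounded.

If $s_->0$, then (A4) shows that $I$ is bounded, with $\ell\to s_-$ at its left end and $\ell\to-s_-$ at its right end. Hence $F$ runs from $+\infty$ to $-\infty$.

If $s_-<0$, then $F\to-\infty$ at the left end of $I$. At a finite end, this holds because $\ell\to|s_-|$ and the $s_-$ term tends to $-\infty$. At an infinite end, it holds because $\sinh m\to-\infty$ while that term is bounded above. In the same way, $F\to+\infty$ at the right end.

In either case, $F$ has a zero in $I$. $\square$

## C From Interaction Range to Precision Gain

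### C.1 Proof of Corollary 1 (Cancellation Thresholds)

If $C\le0$, the numerator of (2) is at least one. The first bound follows from Proposition 1, and its attainment from Proposition 4 with $C=0$.

The numerator of (1) equals

$$\{\pi\sqrt{S_0}-(1-\pi)r\sqrt{S_1}\}^2+2\pi(1-\pi)r\,(C+\sqrt{S_0S_1}).$$

Hence $G=0$ if and only if $C=-\sqrt{S_0S_1}$ and $\pi/(1-\pi)=r\sqrt{S_1/S_0}$. Substituting this $C$ into $\sinh^2(\Delta/4)\ge R-1$ gives the second bound.

Propositions 2–4 provide a four-stratum mechanism attaining it. Since $\Sigma$ is singular and $R>1$, neither corner has mass, as shown in Case 3 of Section B.2. The two remaining points define a saturated logistic model with a binary covariate. $\square$

### C.2 Proof of Corollary 2 (Guaranteed Gain)

Solving $R\le K^2$ for $C$ and using $C\ge-\sqrt{S_0S_1}$ gives $C\ge\underline C$. The first bound follows because $\Phi$ is increasing.

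Let $S_0=S_1=S$. The ratio $R$ decreases in $C$ for $C\leq1$. It is at most one at $C=S$ and vanishes at $C=e^{-|\delta|/2}$. So $\underline C$ is admissible, and its profile has $\Delta_0\le\bar\Delta$. Proposition 4 gives attainment when $\mu_0+\mu_1=1$.

For the second bound, insert $S_1\ge C^2/S_0$ into $R\le K^2$ to obtain

$$S_0(1-2\kappa C+C^2)-K^2(1-S_0)(S_0-C^2)\le0 .$$

The left side is a convex quadratic in $C$, so its roots are real and $C\ge C_*$. The same lower bound on $S_1$ shows that the numerator of (1) is at least $\{\pi S_0+(1-\pi)rC\}^2/S_0$. The claim follows. $\square$

### C.3 Proof of Corollary 3 (Gain Under a Constant Odds Ratio)

By Propositions 1 and 3, a profile is attainable with $\Delta=0$ if and only if it is admissible and $R\le1$. Solving for $C$ gives the first assertion. The constraint $C\ge-\sqrt{S_0S_1}$ is redundant because the stated lower endpoint is positive.

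For $K=1$, the equation defining $C_*$ becomes $C^2-2\kappa S_0C+S_0^2=0$, so $C_*=S_0e^{-|\delta|/2}$. Corollary 2 then gives the stated value as a lower bound. The profile with $C=C_*$ and $S_1=S_0e^{-|\delta|}$ is admissible, has $R=1$, and yields this value in (1). By Proposition 3, it is attained with $\Delta=0$. $\square$
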